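# A Sharp Computational Threshold for Structured Output Learning with Candidate Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a large-margin sequence labeler with $k$ tags can be learned efficiently from candidate labels for local parts. The candidate sets may depend on the input and on one another in an unknown way. We assume only that each wrong local label is a candidate with probability at most $\gamma$. Statistically, any $\gamma<1$ suffices. We show that computation has a threshold at $\gamma=1/k$. For sequences of length $L$ whose true labelings have polynomially bounded scores, the exponent of the running time is $O(\log^2L)$ below the threshold. Above it, the exponent is at least $L^{1/30}$ under subexponential Learning with Errors, even for beating random guessing. Our algorithm is quasi-polynomial for all large-margin models. It also handles every $\gamma<1$ when the candidate sets are conditionally independent.

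**Keywords:** Structured Output Learning, Candidate Labels, Ambiguity Degree, Computational Threshold

## 1 Introduction

Exact annotation of sequences is costly, while a short list of possible tags for each word is often easy to obtain. Li, Zhang and Chen [12] formalized this supervision as *Candidate Labels for Local Parts* (CLLP). They showed that inference under local candidate sets is tractable, and they trained predictors by finding local minima of a non-convex objective. This leaves open whether an accurate predictor can actually be learned efficiently.

The usual measure of the quality of candidate labels is the *ambiguity degree* $\gamma$, the largest probability that a given wrong label is a candidate [5]. Polynomially many examples suffice for every fixed $\gamma<1$ [13]. The obvious efficient method keeps only the sequences that are labeled exactly. With $k$ tags and $L$ tokens, such sequences are guaranteed to occur only when $\gamma<1/((k-1)L)$.

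We show that the computational boundary is $\gamma=1/k$, which does not depend on $L$. The reason is geometric. Inside a long window, the best paths for the different boundary conditions must somewhere run along at most $k$ disjoint *lanes*. If $\gamma<1/k$, the candidate sets sometimes block all wrong lanes at once, which exposes an error locally. If $\gamma>1/k$, they can always contain one extra lane, and we use that lane to hide a cryptographic problem.

Our contributions are the following:

1. We give a quasi-polynomial algorithm for $\gamma<1/k$. It needs no model of the inputs or of the candidate sets, and it minimizes only convex losses.
2. We prove hardness for $\gamma>1/k$, for every fixed $k\ge2$. For models with polynomially bounded true scores, the two results give a sharp threshold.
3. We show that this hardness comes from correlation between parts. For conditionally independent candidate sets the same algorithm handles every $\gamma<1$, even if no token is ever labeled exactly.

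## 2 Related Work

Partially annotated structures have been treated by marginal likelihood [20] and by large-margin methods [12, 14, 15]. These objectives are non-convex. The infimum loss [3] gives consistent nonparametric estimators. Our concern is different: we bound the total time needed to learn a linear model under arbitrary inputs.

For multiclass problems, Cour et al. [5] introduced the ambiguity degree, and Liu and Dietterich [13] bounded the sample complexity of empirical risk minimization. Fotakis et al. [9] gave efficient algorithms when the coarsening of the labels is drawn independently of the example. In CLLP there are $k^L$ classes, and our candidate sets may depend on the example.

Our algorithm uses Newman's rational approximation [17] and the clearing of denominators from [1]. These were applied to margins by Klivans and Servedio [10] and to bandit classification by Beygelzimer et al. [2]. The resulting bounds are exponential in the number of classes, so they cannot be applied directly to sequences. We also borrow the sum-to-zero hinge loss [11], contraction in rounds [16], and the counting of branching points of shortest paths [4]. The new step is the lane argument, which shows where a sequence can be contracted under weak supervision.

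Our lower bound builds on the hardness of learning noisy halfspaces [6, 7, 19]; see also [8] for multiclass noise. In particular, the periodic Gaussian mixtures of Section 5.1 are adapted from [6, 7]. Those results need incorrect labels. In CLLP the true label is always a candidate, and the construction of Section 5.2 is designed to meet this requirement.

## 3 Learning with Bounded Local Ambiguity

### 3.1 Sequence Models and Candidate Labels

Fix $k\ge2$ and $c\ge1$. Constants in $O(\cdot)$ may depend on both. Running times count arithmetic operations on reals.

An input $x$ of length $L\ge2$ determines features $\psi_i(x,a,b)\in\mathbb R^d$ of norm at most 1, for $1\le i<L$ and $a,b\in[k]$. Under weights $w$, a labeling $z$ of an interval $[i,j]$ has *score*
$$\sum_{l=i}^{j-1}\langle w,\psi_l(x,z_l,z_{l+1})\rangle .$$
A distribution is *$(R,B)$-separable* if, for some $w$ with $\|w\|\le R$, the true labeling $y=y(x)$ almost surely satisfies:

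* **(A1)** The score of $y$ exceeds that of every other labeling in $[k]^L$ by at least 1.
* **(A2)** The restriction of $y$ to any interval has score in $[-B,B]$.

Condition (A1) is the usual margin assumption. Condition (A2) holds automatically with $B=RL$, and it does not constrain wrong labelings. We take $R\ge1$ and $2\le B\le RL$.

The input also determines a partition of $[L]$ into *parts*, which are intervals of at most $c$ tokens. A training example consists of $x$ and, for each part $p$, a random set $Y_p\subseteq[k]^p$ containing $y_p$. Examples are independent and identically distributed. The *ambiguity degree* is at most $\gamma$ if, for almost every $x$,
$$\Pr[z\in Y_p\mid x]\le\gamma\qquad\text{for all parts }p\text{ and all }z\ne y_p .$$

We call the distribution *$\eta$-exclusive* if, for almost every $x$, any $j\le k$ distinct parts $p_1,\dots,p_j$ and any wrong labelings $z_1,\dots,z_j$ of them satisfy
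$$\Pr[z_1\notin Y_{p_1},\dots,z_j\notin Y_{p_j}\mid x]\ge\eta .\tag{1}$$
If $\gamma<1/k$, a union bound gives (1) with $\eta=1-k\gamma$. If the sets $Y_p$ are independent given $x$, then (1) holds with $\eta=(1-\gamma)^k$.

### 3.2 The Threshold

**Theorem 1.** *For every $(R,B)$-separable, $\eta$-exclusive distribution, Algorithm 1, given $R,B,\eta$ and $\varepsilon$, outputs a predictor $h$ with $\mathbb E\,\Pr_x[h(x)\ne y(x)]\le\varepsilon$. Training and prediction take time*
$$d\,\varepsilon^{-4}\,(RL/\eta)^{O(\log B\,\log L)} .$$

The lower bound uses the subexponential Learning with Errors (LWE) assumption, stated in Section 5.1.

**Theorem 2.** *Assume subexponential LWE, and fix $k\ge2$ and $\delta>0$. For every large $n$ there is a family of $(R,2)$-separable distributions with*
$$L=n^{10}+1,\qquad d,R\le2^{O(\sqrt n\log^3n)},\qquad \gamma\le\frac1k+\frac5n,$$
*such that no learner running in time $2^{O(n^{0.9})}$, prediction included, attains expected per-token accuracy $1/k+\delta$ on all of them. The parts are single tokens, each with at most three candidates.*

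For these parameters $(dRL)^{L^{1/30}}\le2^{O(n^{0.9})}$. Combining the two theorems gives the threshold.

**Corollary 1.** *Fix $\gamma$, and let $2\le B\le L^{O(1)}$. If $\gamma<1/k$, any constant error is attainable in time $(dRL)^{O(\log^2L)}$. If $\gamma>1/k$, then under subexponential LWE no learner running in time $(dRL)^{L^{1/30}}$ always beats random guessing by a constant.*

The transition is narrow. With the parameters of Theorem 2 but $\gamma=1/k-1/n$, Theorem 1 needs time only $2^{O(\sqrt n\log^4n)}$. The number $k$ in (1) is also optimal, because the hard distributions exclude any $k-1$ wrong labels with probability at least $1/k-o(1)$.

The obstacle is purely computational. A wrong sequence violates the candidate sets with probability at least $1-\gamma$, so $\mathrm{poly}(d,L)$ examples suffice for constant error by [13].

### 3.3 Contracting a Sequence

A *skeleton* of $x$ consists of *grid points* $1=g_0<\dots<g_N=L$ and stored labelings. For each *link* $[g_{j-1},g_j]$ and each $(a,b)\in[k]^2$, it stores one labeling of the link that starts with $a$ and ends with $b$.

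A *path* between two grid points is a concatenation of stored labelings with matching ends. It is determined by its labels at the grid points. The skeleton is *faithful* if $y$ is a path. We start with all tokens as grid points, so the first skeleton is faithful. We then delete grid points in rounds.

Put $\ell=(k+2)c$ and $W=k^4\ell$. A *window* consists of $W$ consecutive links. Within a window we use the following terms.

* A *contest* is a pair of distinct paths between the same two grid points, with the same first label and the same last label.
* A *verdict* names a loser in every contest. It need not be transitive.
* A path across the whole window *survives* a verdict if none of its subpaths, itself included, loses a contest.
* A verdict is *wrong* if a restriction of $y$ loses a contest.
* A verdict is *refuted* if every survivor labels some part $p$ contained in the window by a labeling outside $Y_p$.

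The learner can tell from a training example whether a verdict is refuted.

**Lemma 1.** *For every verdict there is a stretch of $\ell$ consecutive links on which the survivors have at most $k$ distinct restrictions, called lanes. Any two lanes differ at every grid point of the stretch.*

*Proof.* If two survivors agree at two grid points, they agree in between, since otherwise one of them would contain a loser. Hence there are at most $k^2$ survivors, and any two of them agree on a possibly empty interval of grid points.

Call a link critical if some two survivors agree at exactly one of its ends. There are at most $2\binom{k^2}{2}<k^4$ critical links. So one of the $k^4$ disjoint stretches of $\ell$ links contains none. On that stretch, two survivors agree at all grid points or at none. As there are $k$ labels, there are at most $k$ lanes. ∎

Take the first such stretch and number its grid points $0,\dots,\ell$. To *contract* the window, delete point $c+1$. For each lane, store its restriction to the new link between points $c$ and $c+2$. Different lanes have different end labels, so there is no conflict. For every other pair of end labels, store the path through label 1 at the deleted point. The contraction *fails* if the restriction of $y$ to the new link is not stored.

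When fewer than $W$ links remain, we make a *final step*. The whole skeleton is one window, and its contests are all pairs of distinct paths from token 1 to token $L$. At most one path survives. We output it, or a fixed labeling if none survives. This step *fails* if the output is not $y$.

**Lemma 2.** *Fix $x$, a faithful skeleton, a window and a verdict.*

*(a) If the verdict is refuted, it is wrong.*

*(b) If the resulting contraction or final step fails, the verdict is refuted with probability at least $\eta$ given $x$.*

*Proof.* (a) If the verdict is not wrong, the restriction of $y$ survives, and it lies in all the candidate sets.

(b) In a failed final step, the survivor, if there is one, is wrong on some part. So (1) applies.

Now consider a failed contraction. Call a part *central* if it contains one of the $kc+1$ grid points $c,\dots,\ell-c$. Parts have at most $c$ tokens. Hence the central parts lie inside the stretch, and there are at least $k$ of them.

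Join a lane to a central part if the lane differs from $y$ on that part. Since the contraction fails, every lane differs from $y$ at one of the points $c,c+1,c+2$, so every lane has a neighbor. Two lanes cannot both agree with $y$ at a grid point, so any two lanes together are joined to all central parts.

By Hall's theorem, the lanes can be matched to distinct parts on which they are wrong. By (1), with probability at least $\eta$ none of these wrong labelings is a candidate. Every survivor follows a lane, so the verdict is then refuted. ∎

### 3.4 Large-Margin Formulation

We now turn the choice of a verdict into a linear problem. Let $H=O(1)$ be the number of contests in a window, and let $J=\lceil\log_2B\rceil+1$. Define
$$q(s,s')=\Big[(B^2+s'^2)\prod_{j=0}^J(s-s'+2^j)^2\Big]^H .$$

**Lemma 3.** *For all real $s,s'$ we have $q(s,s')+q(s',s)\ge1$. If $|s|\le B$ and $s'\le s-1$, then $q(s',s)\le4^{-H}q(s,s')$.*

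*Proof.* If $s\ge s'$, every factor of $q(s,s')$ is at least 1. This gives the first claim. For the second, put $u=s-s'\ge1$. Then
$$\Big(\frac{q(s',s)}{q(s,s')}\Big)^{1/H}=\frac{B^2+s^2}{B^2+s'^2}\prod_{j=0}^J\Big(\frac{u-2^j}{u+2^j}\Big)^2 .$$
The first fraction is at most 2, and each remaining factor is at most 1. If $u<4B$, some $j\le J$ has $2^j\le u<2^{j+1}$, and its factor is at most $1/9$. If $u\ge4B$, then $|s'|\ge3B$, and the first fraction is at most $1/5$. ∎

For each of the $2^H$ verdicts $V$, define under the true weights
$$F_V=\prod_{\text{contests}}q(\text{score of winner},\ \text{score of loser}),\qquad f_V=2^{H+1}F_V-2\sum_{V'}F_{V'} .$$

Let $\bar w=(w,1)$. The number $F_V$ is a product of $D=H^2(J+2)$ quadratic factors. Each factor equals $\langle\bar w\otimes\bar w,M\rangle$, where $M$ is a sum of at most two rank-one tensors. The tensor $M$ is computable from $x$ and the skeleton, and has norm at most $(2L)^2+(4B)^2$.

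Let $\Gamma_V$ be the tensor product of these $D$ tensors, and put
$$U^*=\bar w^{\otimes2D},\qquad \Phi_V=2^{H+1}\Gamma_V-2\sum_{V'}\Gamma_{V'} .$$
Then $f_V=\langle U^*,\Phi_V\rangle$ and $\sum_V\Phi_V=0$. The norms of $U^*$ and of all $\Phi_V$ are at most a known number $\Lambda=(RL)^{O(\log B)}$, which we take to be at least 1.

A *round* on a skeleton with $N\ge W$ links uses the first $\lfloor N/W\rfloor$ disjoint windows. If $N<W$, the round is the final step. A vector $U$ performs the round by acting, in each window, on a verdict that maximizes $\langle U,\Phi_V\rangle$, with ties broken by a fixed rule. This does not use the candidate sets. We train $U$ with the convex loss
$$\mathcal J(U;x,Y)=\sum_{\text{windows}}\ \sum_{V\text{ refuted}}\max\{0,\,1+\langle U,\Phi_V\rangle\}.\tag{2}$$

### 3.5 Properties of the Objective

**Lemma 4.** *Fix $x$ and a faithful skeleton. Then $\mathcal J(U^*;x,Y)=0$. If the round performed by $U$ fails in some window, then $\mathbb E[\mathcal J(U;x,Y)\mid x]\ge\eta$.*

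*Proof.* Let $V$ be refuted. By Lemma 2(a), a restriction of $y$ loses some contest. Let $s$ be its score and $s'$ the score of its opponent. Substituting the opponent into $y$ changes the total score by $s'-s$. So (A1) gives $s'\le s-1$, while (A2) gives $|s|\le B$.

Put $F=\sum_{V'}F_{V'}$. This sum is the product, over all contests, of the sum of the two possible values of $q$. Hence $F\ge1$ by Lemma 3. Comparing $V$ with the verdict that reverses the lost contest gives $F_V\le4^{-H}F$. Therefore
$$f_V\le2F(2^{-H}-1)\le-1,$$
and the term of $V$ in (2) vanishes.

For the second claim, let $V$ be the verdict chosen in a window that fails. Since $\sum_{V'}\Phi_{V'}=0$, we have $\langle U,\Phi_V\rangle\ge0$. By Lemma 2(b), $V$ is refuted with probability at least $\eta$, and it then contributes at least 1. ∎

## 4 Optimization

The number of links in each round does not depend on $x$. A contraction round reduces it from $N$ to at most $N(1-1/(2W))$. So there are $T=O(\log L)$ rounds, including the final step.

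Let $G=2^HL\Lambda$, with $H$ and $\Lambda$ maximized over the rounds. The subgradients of (2) have norm at most $G$. Set
$$C=3\Lambda G/\eta,\qquad m=\lceil(TC^T/\varepsilon)^2\rceil .$$

**Algorithm 1** Learning by contraction

1. For $t=1,\dots,T$:
   * Draw $m$ fresh examples, and compute their skeletons using $U_1,\dots,U_{t-1}$.
   * Make one pass of stochastic subgradient descent on (2), starting at 0, with step size $\Lambda/(G\sqrt m)$.
   * Let $U_t$ be the average iterate.
2. Return the predictor that performs the $T$ rounds with $U_1,\dots,U_T$.

*Proof of Theorem 1.* Let $e_t$ be the probability, over training and a fresh input, that a failure occurs in the first $t$ rounds. Thus $e_0=0$, and the expected error is at most $e_T$.

Conditionally on the earlier rounds, the standard bound for stochastic subgradient descent on a convex $G$-Lipschitz loss [18, Theorem 14.8] gives
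$$\mathbb E\,\mathcal J(U_t)\le\mathbb E\,\mathcal J(U^*)+\Lambda G/\sqrt m .$$
By Lemma 4, $\mathcal J(U^*)=0$ unless an earlier failure has occurred. In all cases $\mathcal J(U^*)\le2^HL(1+\Lambda^2)\le2\Lambda G$. The second claim of Lemma 4 now gives
$$\eta\,(e_t-e_{t-1})\le2\Lambda G\,e_{t-1}+\Lambda G/\sqrt m .$$
Hence $e_t\le C(e_{t-1}+m^{-1/2})$, and so $e_T\le TC^T/\sqrt m\le\varepsilon$.

The tensors need not be expanded. Each iterate is a linear combination of vectors $\Gamma_V$ from training examples. The inner product of two such vectors is a product of $D$ terms, each computable in time $O(dL)$. The total time is therefore $d\,m^2(LD)^{O(1)}$, which is the stated bound. ∎

## 5 Hardness above the Threshold

### 5.1 Two Indistinguishable Distributions

*Subexponential LWE* means Assumption 2.4 of [7]: for every $\beta<1$, LWE in dimension $n$, with polynomial modulus and noise width a large constant times $\sqrt n$, cannot be solved in time $2^{O(n^\beta)}$ with advantage $2^{-O(n^\beta)}$. We use only the following consequence [7, Lemma 2.5].

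> Let $\mathbf s$ be uniform in $\{\pm1\}^n$. An *LWE pair* is $(\mathbf a,b)$, where $\mathbf a$ is uniform in $[0,1)^n$, $b=\langle\mathbf a,\mathbf s\rangle+\xi\bmod1$, and $\xi$ is a centered Gaussian of standard deviation $O(n^{-2})$. No algorithm running in time $2^{O(n^{0.9})}$ distinguishes independent LWE pairs from uniform pairs with advantage $1/\mathrm{poly}(n)$.

Let $n$ be large, and put
$$\sigma=\ln n,\qquad K=\lceil\sqrt n\ln^2n\rceil,\qquad\Delta=\frac1{2K+1},\qquad\tau=\frac{\Delta}{100}.$$
We condition the noise on $|\xi|\le\tau$. This changes each pair by at most $e^{-n}$ in total variation. For $\mathbf v\in\mathbb R^n$, write $t=\sigma\langle\mathbf s,\mathbf v\rangle$.

Given $\omega\in[1-\Delta,1+\Delta]$, we convert pairs as follows. By Poisson summation, the density $\pi$ of $N(0,\omega^2\sigma^2I)$ modulo $\mathbb Z^n$ takes values in $[1/2,2]$. Keep a pair with probability $\pi(\mathbf a)/2$. Then draw $\mathbf u$ from this Gaussian conditioned on $\mathbf u\equiv\mathbf a$, and set $\mathbf v=\mathbf u/(\omega\sigma)$.

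A pair is kept with overall probability $1/2$, and then $\mathbf v\sim N(0,I)$. For LWE pairs, $b=\omega t+\xi\bmod1$. For uniform pairs, $b$ is independent of $\mathbf v$.

Two samplers repeat this conversion until they accept, and then output $\mathbf v$.

* $\mathsf{On}$ uses $\omega=1$, and accepts if $b$ is within $\tau$ of $0$ modulo 1.
* $\mathsf{Off}$ draws a fresh uniform $\omega$ in each trial, and accepts if $b$ is within $\tau$ of $1/2$.

On uniform pairs, both output $N(0,I)$. On LWE pairs, call their laws $\mathsf{On}(\mathbf s)$ and $\mathsf{Off}(\mathbf s)$. By Poisson summation again, $b$ has density at least $1/2$, so each sampler accepts a converted pair with probability at least $\tau$. In particular, both laws have density at most $1/\tau$ relative to $N(0,I)$.

Call $\mathbf v$ *active* if $|t-i|\le2\tau$ for some integer $i$ with $|i|\le K$. Call it *far* if $|t|\ge K+1/2$.

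**Lemma 5.** *(a) A sample of $\mathsf{On}(\mathbf s)$ is active or far, and it is far with probability at most $n^{-2}$.*

*(b) On far vectors, the density ratio $d\mathsf{On}(\mathbf s)/d\mathsf{Off}(\mathbf s)$ is at most $n^2$.*

*(c) There is a polynomial $P$ of degree $24K+12$, whose coefficients have absolute sum at most $n^2$, such that $P(t)\in[1,2]$ on active vectors, while $P(t)\le-1$ on far vectors and almost surely under $\mathsf{Off}(\mathbf s)$.*

*Proof.* (a) Acceptance forces $t$ to be within $2\tau$ of an integer. Before acceptance $t\sim N(0,\sigma^2n)$, so the probability of being far is at most $2e^{-(\ln n)^2/2}/\tau\le n^{-2}$.

(b) For far $\mathbf v$ and fixed $\xi$, the variable $\omega t+\xi$ is uniform on an interval of length $2\Delta|t|\ge1$. So $\mathsf{Off}$ accepts $\mathbf v$ with probability at least $\tau$, and its density at $\mathbf v$ relative to $N(0,I)$ is at least $\tau$. The ratio is at most $\tau^{-2}\le n^2$.

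(c) Let $Q$ be the Taylor polynomial of $\sin\pi t$ of order $12K+6$. For $|t|\le K+1/2$, its error is at most $(e\pi/12)^{12K+7}\le\tau$. Define
$$P(t)=2-\frac{Q(t)^2}{100\tau^2}-3\Big(\frac{t}{K+1/2}\Big)^{24K+12}.$$
Its coefficients have absolute sum at most $5+e^{2\pi}/(100\tau^2)\le n^2$. Clearly $P\le-1$ on far vectors.

On active vectors, $|Q|\le(2\pi+1)\tau$ and $|t|\le K+1/4$. Hence $2\ge P\ge2-0.54-3e^{-6}\ge1$.

Finally, suppose that $|t-i|\le10\tau$ for an integer $i$ with $|i|\le K$. Then
$$|\omega t+\xi-i|\le\Delta K+21\tau=\tfrac12-29\tau,$$
so $\mathsf{Off}$ rejects. Thus a sample of $\mathsf{Off}(\mathbf s)$ that is not far has $t$ at distance more than $10\tau$ from the integers. Then $|\sin\pi t|\ge20\tau$, so $|Q|\ge19\tau$ and $P\le-1$. ∎

### 5.2 Candidate Label Generation

Cut the $L-1=n^{10}$ adjacent token pairs $(i,i+1)$ into $n$ consecutive *blocks* of equal size. In each block, assign $n^8$ pairs to each of the *levels* $1,\dots,n$.

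A *switch* is a triple $e=(i,a,b)$ with $a\ne b$ in $[k]$. It has the level of the pair $(i,i+1)$. Its labeling $y^e$ equals $a$ up to token $i$ and $b$ afterwards. A *bundle* $\mathcal B$ is the set of all switches with a given block and a given $(a,b)$. Its $n^8$ switches of level $r$ form the *cell* $\mathcal B_r$.

The input $x$ consists of one vector $\mathbf v_e\in\mathbb R^n$ for each switch. There are secrets $\mathbf s_1,\dots,\mathbf s_n\in\{\pm1\}^n$, and "active" and "far" refer to the secret of the switch's level. A switch of level $r$ scores $P(\sigma\langle\mathbf s_r,\mathbf v_e\rangle)$. Keeping the same label scores 0.

This is a linear model. Put $\psi_i(x,a,a)=0$. For a switch $e$ of level $r$, place the tensor
$$\big((\mathbf v_e,1)/(n+1)\big)^{\otimes(24K+12)}$$
in the $r$-th of $n$ groups of coordinates. It has norm at most 1 when $\|\mathbf v_e\|\le n$. Expanding $P$ gives weights of norm at most $n^{5/2}\big((n+1)\sigma\sqrt n\big)^{24K+12}$. Hence $d,R\le2^{O(\sqrt n\log^3n)}$.

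The distribution $\mathcal D_0$ generates an example in four steps.

1. Choose $r_0\in[n]$ with probability $\kappa2^{-r_0}$, where $\kappa\le2$ normalizes. Choose a uniform switch $e_0$ of level $r_0$, and an independent uniform bundle $\mathcal B$.
2. Give token $i$ the candidates $Y_i=\{y^e_i:e\in\mathcal B\cup\{e_0\}\}$.
3. For $r=r_0,\dots,n$, *mark* one switch of level $r$ and draw its vector from $\mathsf{On}(\mathbf s_r)$. The marked switch is $e_0$ if $r=r_0$, and is uniform in $\mathcal B_r$ otherwise. Stop at the first active vector.
4. Draw each unmarked vector independently from $\mathsf{Off}(\mathbf s_r)$, where $r$ is its level.

Each token has at most three candidates, and at most one switch is active. Suppose that $e^*$ is active. By Lemma 5, it scores between 1 and 2, and every other switch scores at most $-1$. Any labeling other than $y^{e^*}$ either omits $e^*$ or uses an additional switch. So (A1) and (A2) hold with $y=y^{e^*}$ and $B=2$. Also $y_i\in Y_i$ for every $i$.

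The true labeling is $y^{e_0}$ except with probability at most $n^{-2}$. The bundle covers the exceptions.

### 5.3 The Ambiguity Degree

The ambiguity bound must hold for each input separately. Let $\rho_e$ be the density ratio of Lemma 5(b) at $\mathbf v_e$ if this vector is far, and let $\rho_e=0$ otherwise. Call $x$ *regular* if it has an active switch, all its vectors have norm at most $n$, and the average of $\rho_e$ over each cell is at most $1/n$. Let $\mathcal D$ be $\mathcal D_0$ conditioned on regularity.

**Lemma 6.** *For all secrets, an input from $\mathcal D_0$ is regular except with probability at most $2^{-n/2}$. The distribution $\mathcal D$ has ambiguity degree at most $1/k+5/n$.*

*Proof.* The probability that no switch is active is at most
$$\sum_{r=1}^n\kappa2^{-r}n^{-2(n-r+1)}\le2^{-n}.$$
Each vector has norm above $n$ with probability at most $e^{-\Omega(n^2)}/\tau$.

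For a given cell, condition on which of its switches, if any, is marked. The marked switch adds at most $n^{-6}$ to the average. The other values $\rho_e$ are independent, lie in $[0,n^2]$, and have mean at most $n^{-2}$ by Lemma 5. By Hoeffding's inequality, the average exceeds $1/n$ with probability at most $e^{-n^2/2}$. A union bound proves the first claim.

Now fix a regular $x$. Regularity depends only on $x$, so the law of $Y$ given $x$ is the same under $\mathcal D$ and $\mathcal D_0$. Let $e^*$ be the active switch, with level $r^*$ and bundle $\mathcal B^*$. Let $S$ be the number of switches on a level. We compute posterior weights after dividing by the common density $\mathsf{On}(\mathbf v_{e^*})\prod_{e\ne e^*}\mathsf{Off}(\mathbf v_e)$. The switch $e^*$ must be marked, so $r_0\le r^*$.

If $r_0=r^*$, then $e_0=e^*$ and $\mathcal B$ remains uniform. This case has weight $\kappa2^{-r^*}/S$.

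If $r_0=r^*-j$ with $j\ge1$, then $\mathcal B=\mathcal B^*$ and the first $j$ marked vectors are far. This case has weight
$$\frac{\kappa2^{-r_0}}{S}\Big(\operatorname*{avg}_{e\text{ of level }r_0}\rho_e\Big)\prod_{r_0<r<r^*}\Big(\operatorname*{avg}_{e\in\mathcal B^*_r}\rho_e\Big)\le\frac{\kappa2^{-r^*}}{S}\Big(\frac2n\Big)^j .$$
Summing over $j$ gives $\Pr[r_0<r^*\mid x]\le4/n$.

When $r_0=r^*$, a wrong label enters $Y_i$ only through the uniform bundle. The bundle supplies one uniform label at token $i$, unless $i$ is interior to its block, where it supplies two. Each token is interior to at most one of the $n$ blocks. Hence every wrong label $z$ satisfies
$$\Pr[z\in Y_i\mid x]\le\frac1k+\frac1{kn}+\frac4n\le\frac1k+\frac5n .\qquad∎$$

### 5.4 The Reduction

*Proof of Theorem 2.* The family consists of the distributions $\mathcal D$ for all choices of secrets. Suppose that a learner contradicts the theorem. Draw the secrets independently and uniformly. For $0\le j\le n$, let $\mathcal D_j$ be $\mathcal D_0$ with all vectors on levels above $n-j$ replaced by independent samples of $N(0,I)$.

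Consider the following test. Train the learner, generate a fresh example together with its switch $e_0$, and choose a uniform token $i$. Accept if $h(x)_i=y^{e_0}_i$. Reject if the learner exceeds its time bound.

Under $\mathcal D_0$, all the $2^{O(n^{0.9})}$ examples used are regular with probability $1-o(1)$. The fresh example has $y=y^{e_0}$ with probability at least $1-n^{-2}$. So the test accepts with probability at least $1/k+\delta-o(1)$.

Under $\mathcal D_n$, the input is independent of $e_0$, and $y^{e_0}_i$ is uniform on $[k]$. So the test accepts with probability at most $1/k$.

Now suppose that we are given challenge pairs. Choose $j$ uniformly from $\{0,\dots,n-1\}$, put $r=n-j$, and draw $\mathbf s_1,\dots,\mathbf s_{r-1}$. To generate an example, carry out steps 1 and 2, and generate the levels below $r$ using these secrets. This determines whether level $r$ has a marked switch. Generate level $r$ by running $\mathsf{On}$ and $\mathsf{Off}$ on the challenge pairs. Fill the higher levels with standard Gaussians.

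We never need to know whether a vector of level $r$ is active, because this affects only the levels that have been replaced. LWE pairs therefore produce $\mathcal D_j$, and uniform pairs produce $\mathcal D_{j+1}$.

Stop each sampler after $n^3$ trials. This, together with the earlier conditioning of the noise, costs at most $2^{O(n^{0.9})}e^{-n}$ in total variation. Averaging over $j$, the test distinguishes LWE pairs from uniform pairs with advantage at least $(\delta-o(1))/n$. It runs in time $2^{O(n^{0.9})}$, which contradicts the assumption. ∎

## 6 Conclusion

We have shown that learning sequences from local candidate labels has a computational threshold at ambiguity degree $1/k$, although the statistical threshold is 1. For conditionally independent candidate sets, our algorithm reaches the statistical threshold.

The results have several limits. The separation in Corollary 1 is for polynomially bounded true scores. For unrestricted $B$, we obtain quasi-polynomial time below $1/k$ and exclude polynomial time above it, but these two bounds do not separate the regimes. The constant in our exponent grows exponentially in a polynomial of $k$ and $c$, so the algorithm is not practical as it stands. Candidate sets fixed by a dictionary have $\gamma=1$ and are not covered. It remains open whether polynomial time is possible for all $\gamma<1/k$, and what happens at exactly $1/k$.

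## References

1. Beigel, R., Reingold, N., Spielman, D.: PP is closed under intersection. JCSS 50(2) (1995)
2. Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.Y., Zhang, C.: Bandit multiclass linear classification: Efficient algorithms for the separable case. In: ICML (2019)
3. Cabannes, V., Rudi, A., Bach, F.: Structured prediction with partial labelling through the infimum loss. In: ICML (2020)
4. Coppersmith, D., Elkin, M.: Sparse sourcewise and pairwise distance preservers. SIAM J. Discrete Math. 20(2) (2006)
5. Cour, T., Sapp, B., Taskar, B.: Learning from partial labels. JMLR 12 (2011)
6. Diakonikolas, I., Kane, D.M.: Near-optimal statistical query hardness of learning halfspaces with Massart noise. In: COLT (2022)
7. Diakonikolas, I., Kane, D.M., Manurangsi, P., Ren, L.: Cryptographic hardness of learning halfspaces with Massart noise. In: NeurIPS (2022). Numbering as in arXiv:2207.14266
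8. Diakonikolas, I., Ma, M., Ren, L., Tzamos, C.: Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413 (2025)
9. Fotakis, D., Kalavasis, A., Kontonis, V., Tzamos, C.: Efficient algorithms for learning from coarse labels. In: COLT (2021)
10. Klivans, A.R., Servedio, R.A.: Learning intersections of halfspaces with a margin. JCSS 74(1) (2008)
11. Lee, Y., Lin, Y., Wahba, G.: Multicategory support vector machines. JASA 99 (2004)
12. Li, C., Zhang, J., Chen, Z.: Structured output learning with candidate labels for local parts. In: ECML PKDD (2013)
13. Liu, L.P., Dietterich, T.G.: Learnability of the superset label learning problem. In: ICML (2014)
14. Lou, X., Hamprecht, F.: Structured learning from partial annotations. In: ICML (2012)
15. Lu, X., Chow, T.W.S.: Weak disambiguation for partial structured output learning. arXiv:2209.09410 (2022)
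16. Miller, G.L., Reif, J.H.: Parallel tree contraction and its application. In: FOCS (1985)
17. Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. 11 (1964)
18. Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning. Cambridge University Press (2014)
19. Tiegel, S.: Hardness of agnostically learning halfspaces from worst-case lattice problems. In: COLT (2023)
20. Tsuboi, Y., Kashima, H., Oda, H., Mori, S., Matsumoto, Y.: Training conditional random fields using incomplete annotations. In: COLING (2008)
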